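\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ph}{\varphi}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\bu}{\overline u}
\newcommand{\bw}{\overline w}
\newcommand{\bph}{\overline\varphi}
\newcommand{\hu}{\widehat u}
\newcommand{\hph}{\widehat\varphi}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\ }

\begin{document}

\title{Optimal control of a Caginalp system with thermal memory near attainable targets: exact tracking and almost everywhere chattering inside the diffuse interface}
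\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the tracking of a prescribed phase by a distributed heat source, under box constraints and without a Tikhonov term. The state obeys a three-dimensional Caginalp system with Green--Naghdi thermal memory and a double obstacle or logarithmic potential. Fix a reference trajectory and an interior subdomain on which, at all times, the reference control stays away from its bounds and the reference phase avoids the pure phases and the zeros of the coupling function. We consider regular initial data and targets close to the reference ones. On a given compact part of the subdomain, every optimal control then makes the phase coincide with the target after a short time. At almost every point of this part where the initial phase differs from the target, the control switches infinitely often between its two bounds before the target is reached. Thus Fuller's chattering phenomenon occurs pointwise in space for an open set of data. If the bounds are continuous, no optimal control for these data has bounded variation. No regularity is assumed for the free boundary, the switching set, or the front along which the target is reached.

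\medskip
\noindent{\bf Keywords:} phase field model, thermal memory, double obstacle potential, optimal control, singular control, Fuller phenomenon

\medskip
\noindent{\bf AMS (MOS) Subject Classification:} 49K20, 49K30, 49N60, 35K55, 35R35
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$ and outward normal derivative $\dn$. We fix $T>0$ and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. Our subject is the shape of the solutions to the following problem.

\medskip\noindent
{\bf (CP)}\quad Minimize
\begin{equation}\label{cost}
j(u):=\tfrac12\|\ph-\ph_Q\|_{L^2(Q)}^2
\end{equation}
over $\Uad:=\{u\in L^\infty(Q):\ u_*\le u\le u^*\text{ a.e. in }Q\}$, where $(\ph,w,\xi)$ solves
\begin{alignat}{2}
&\dt\ph-\Delta\ph+\xi=\theta_c^{-2}(\dt w-2\theta_c)F_2'(\ph),\quad \xi\in\partial F_1(\ph)\qquad&&\text{in }Q,\label{s1}\\
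&\partial_{tt}w-\Delta(\alpha\dt w+\beta w)+F_2'(\ph)\dt\ph=u&&\text{in }Q,\label{s2}\\
&\dn\ph=\dn(\alpha\dt w+\beta w)=0&&\text{on }\Sigma,\label{s3}\\
&\ph(0)=\ph_0,\quad w(0)=w_0,\quad \dt w(0)=v_0&&\text{in }\Omega.\label{s4}
\end{alignat}

Here $\ph$ is the order parameter of a phase transition, $w$ is the thermal displacement, $\theta:=\dt w$ is the temperature, and $u$ is a heat source. The system combines Caginalp's model \cite{Cag} with the type~III heat flux of Green and Naghdi \cite{GN}. It was derived and analyzed by Colli, Signori, and Sprekels \cite{CSS}. The function $F_2$ is smooth, a typical choice being $k(1-r^2)$ with $k>0$. The convex function $F_1$ is either the indicator function $I_{[-1,1]}$, which gives the double obstacle potential, or its deep quench approximation
\begin{equation}\label{log}
F_1(r)=\gamma\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big)\quad\text{for }|r|\le1,
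\end{equation}
with $\gamma>0$ and $F_1=+\infty$ elsewhere.

Problem (CP) is the pure phase tracking case of the problem studied by Colli, Gilardi, Signori, and Sprekels \cite{CGSS}. For the double obstacle potential, they proved that optimal controls exist, and they derived first-order conditions by letting $\gamma\searrow0$. Directional differentiability for the scalar bilateral parabolic obstacle problem has since been established by Blomeyer and Christof \cite{BC}. If the cost contains a Tikhonov term $\ell\|u\|_{L^2(Q)}^2$ with $\ell>0$, the conditions in \cite{CGSS} express the control as a projection of a multiple of an adjoint variable~$q$. The value $\ell=0$ is also admitted there, and it is the natural one when the heater is limited only by its capacity. In that case the conditions place the control at a bound where $q\ne0$ and leave it undetermined where $q=0$. Much of the theory without a Tikhonov term, see for instance \cite{Casas}, is designed for bang-bang controls, which arise when $\{q=0\}$ is negligible.

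We show that near attainable targets the optimal controls look quite different. Put
\begin{equation}\label{range}
\cR:=\{r\in(-1,1):\ F_2'(r)\ne0\}.
\end{equation}
Let $\hph$ be a trajectory generated by a control $\hu\in\Uad$. Let $\omega\Subset\Omega$ be an open set such that $\hph(0)\in C^4(\overline\omega)$ and such that, on $\overline\omega\times[0,T]$, the phase $\hph$ takes values in $\cR$ and $\hu$ keeps a positive distance from both bounds. Outside $\omega$ the trajectory may have pure phases and arbitrary free boundaries. Fix $\omega'\Subset\omega$, and suppose that the initial data and the target are within a small distance $\varepsilon$ of the reference ones, in the norms of \eqref{close} below. Our main result, Theorem~\ref{main}, states that every optimal control $\bu$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The optimal phase equals $\ph_Q$ in $\omega'\times[K\varepsilon^{2/13},T]$, with a constant $K$ independent of $\varepsilon$. There, $\bu$ lies strictly between its bounds.
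\item For almost every $x\in\omega'$ with $\ph_0(x)\ne\ph_Q(x,0)$, the function $\bu(x,\cdot)$ switches infinitely often between the two bounds. The switchings accumulate at the time when exact tracking begins near $x$.
\item If such points exist and the bounds are continuous, then $\bu$ has infinite variation in time, and the variation diverges along every minimizing sequence.
\end{enumerate}
Smallness is needed only to guarantee that the target is reached and can be held with a margin. The junction result behind (b), Theorem~\ref{junction}, assumes such a margin and has no smallness hypothesis.

Accumulation of switchings was discovered by Fuller \cite{Fuller} for the double integrator. For ordinary differential equations, McDanell and Powers \cite{MP} explained it by a parity obstruction at junctions with singular arcs of even order. Its stability was proved by Kupka \cite{Kupka} and by Zelikin and Borisov \cite{ZB}. Zelikin and Manita \cite{ZM} studied chattering for hyperbolic equations through their modal approximations. Christof \cite{Christof} constructed a terminal target for which an optimal boundary control of the one-dimensional heat equation switches infinitely often near the final time. In these works the control is a function of time alone. We know of no published theorem that gives chattering at almost every spatial point for a distributed control. Exact arrival in finite time was obtained by Gugat, Schuster, and Zuazua \cite{GSZ} from nonsmooth tracking terms, whereas \eqref{cost} is quadratic.

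The link with Fuller's problem is that the heat source reaches the phase through two evolution equations. The classical parity argument cannot be applied at a fixed $x$, however, since diffusion acts at the same order as the time derivatives. Moreover, the arrival time is only known to be a semicontinuous function of $x$, and the memory couples each instant to the entire future. We proceed as follows. Where $\ph\in\cR$, the temperature and the control can be computed from the phase, as for the flat systems of \cite{FLMR}. Together with Clarke's calculus \cite{Clarke}, this gives a scalar optimality system without differentiating the obstacle. Exact tracking follows by an energy method related to those for compactly supported solutions of higher-order equations \cite{Bernis}. The main step is a decay estimate for multipliers of one sign. It holds at each scale on which a fixed fraction of the neighboring points has already arrived, and a counting argument shows that there are enough such scales.

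Section~\ref{sec:state} treats the state system, and Section~\ref{sec:foc} the optimality conditions. Exact tracking is proved in Section~\ref{sec:exact}. Section~\ref{sec:limit} concerns the differential inequality that appears after rescaling. The chattering results are proved in Section~\ref{sec:chat}.

We close with some notation. We put $\kappa:=\beta/\alpha$ and $(1*v)(t):=\int_0^tv(s)\,ds$. Convolution in space and time is denoted by $\star$, and $\check v(x,t):=v(-x,-t)$. We set
\[
L:=\dt-\Delta,\qquad L_\alpha:=\dt-\alpha\Delta,\qquad \cL:=L_\alpha L,
\]
and mark formal adjoints by an asterisk. For $D^\nu=\partial_x^{\nu'}\dt^i$, the number $|\nu|:=|\nu'|+2i$ is the parabolic order. We write
\[
J\psi:=(D^\nu\psi)_{|\nu|\le3},\qquad [\psi]:=\sum_{|\nu|\le3}|D^\nu\psi|,
\]
so that $[\psi]$ is a function of $(x,t)$. A \emph{tube} is a set $Z=O\times(a,T)$ with $O\Subset\Omega$ open and $0\le a<T$. The space $\cX(Z)$ consists of all $\psi$ with $J\psi$ continuous on $\overline Z$ and $\cL\psi\in L^\infty(Z)$. Its norm is $\|[\psi]\|_\infty+\|\cL\psi\|_\infty$. The elements that vanish near the bottom and the lateral boundary of $Z$ form the subspace $\cX_0(Z)$, and we extend them by zero to $Q$. Finally, $W^{2,1}_s$ is the usual parabolic Sobolev space, $C_r(x,s):=B_r(x)\times(s-r^2,s+r^2)$, and $C_r:=C_r(0,0)$.

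\section{Properties of the state system}\label{sec:state}

The following hypotheses are in force in the whole paper.
\begin{enumerate}[label={\bf(A\arabic*)}]
\item The constants $\alpha,\beta,\theta_c$ are positive.
\item Either $F_1=I_{[-1,1]}$ or $F_1$ is given by \eqref{log}. Moreover, $F_2\in C^4(\R)$, and $F_2'$ is Lipschitz continuous.
\item The functions $\ph_0,w_0,v_0\in W^{2,\infty}(\Omega)$ have zero normal derivatives, and $|\ph_0|\le1$. Moreover, $\ph_Q\in L^2(Q)$, and $u_*,u^*\in L^\infty(Q)$ satisfy $u_*\le u^*$.
\end{enumerate}
We speak of \emph{bounded data} when the initial data range in a bounded subset of $W^{2,\infty}(\Omega)$ and the controls in a bounded subset of $L^\infty(Q)$. We use the following known result.

\begin{theorem}[{\cite[Thms.~2.1 and 2.2]{CSS}}]
For every $u\in L^2(Q)$, the system \eqref{s1}--\eqref{s4} has a unique weak solution with $\ph\in W^{2,1}_2(Q)$, $\xi\in L^2(Q)$, and
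\[
w\in H^2(0,T;H^1(\Omega)^*)\cap W^{1,\infty}(0,T;L^2(\Omega))\cap H^1(0,T;H^1(\Omega)).
\]
Any two solutions satisfy
\begin{align}
&\|\ph_1-\ph_2\|_{L^2(Q)}+\|\theta_1-\theta_2\|_{L^2(Q)}\le K_1\|1*(u_1-u_2)\|_{L^2(Q)}\notag\\
&\qquad+K_1\big(\|\ph_{0,1}-\ph_{0,2}\|_{L^2(\Omega)}+\|w_{0,1}-w_{0,2}\|_{H^1(\Omega)}+\|v_{0,1}-v_{0,2}\|_{L^2(\Omega)}\big),\label{lip}
\end{align}
where $K_1$ is uniform for bounded data.
\end{theorem}

\begin{lemma}\label{global}
For bounded data, $\ph$ and $\theta$ are bounded in $W^{2,1}_s(Q)$ for every $s<\infty$, and $\Delta w$ is bounded in $L^\infty(Q)$. In particular, $\ph,\theta,\nabla\ph,\nabla\theta$ are uniformly H\"older continuous in $\overline Q$. With $z:=\beta\Delta w$ and $e:=\theta+F_2(\ph)$, we have
\begin{equation}\label{memory}
z=z(0)+\kappa(e-e(0))-\kappa\,1*(u+z).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\theta$ is bounded in $L^s(Q)$ for some $s\in[2,\infty)$. Then so is $\xi$. In the obstacle case this holds because $\xi=0$ where $|\ph|<1$ and $L\ph=0$ a.e.\ where $|\ph|=1$. In the logarithmic case, test \eqref{s1} by truncations of $|\xi|^{s-2}\xi$ and use that $F_1'\in L^{s-1}(-1,1)$. Maximal regularity \cite[Ch.~IV]{LSU} now bounds $\ph$ in $W^{2,1}_s(Q)$. The temperature solves the linear problem
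\[
L_\alpha\theta-\beta\,1*\Delta\theta=u+\beta\Delta w_0-F_2'(\ph)\dt\ph,\qquad\dn\theta=0,\qquad\theta(0)=v_0 .
\]
The convolution term is a Volterra perturbation. Hence maximal regularity, Gronwall's lemma, and the uniqueness of weak solutions bound $\theta$ in $W^{2,1}_s(Q)$ as well.

We start from $s=2$ and use $W^{2,1}_2(Q)\subset L^{10}(Q)$ and $W^{2,1}_{10}(Q)\subset L^\infty(Q)$ to reach every $s<\infty$. By \eqref{s2}, $\dt z=\beta\Delta\theta=\kappa(\dt e-u-z)$, which is \eqref{memory}. Gronwall's lemma at fixed $x$ then bounds $z$.
\end{proof}

In a region where $\ph\in\cR$, the state system can be solved for the temperature and the control. Put $b:=\theta_c^2/F_2'$ on $\cR$, and note that $F_1'=0$ on $(-1,1)$ in the obstacle case. For $\phi\in\cX(Z)$ with $\phi(\overline Z)\subset\cR$, define
\begin{gather*}
\Theta(\phi):=2\theta_c+b(\phi)\big(L\phi+F_1'(\phi)\big),\qquad \cE(\phi):=\Theta(\phi)+F_2(\phi),\\
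U(\phi):=\dt\cE(\phi)-\alpha\Delta\Theta(\phi).
\end{gather*}
The product rule gives
\begin{equation}\label{U}
U(\phi)=b(\phi)\cL\phi+N(J\phi),
\end{equation}
where $N$ is of class $C^1$ by (A2). Thus $U$ and $\cE$ are continuously differentiable maps from an open subset of $\cX(Z)$ into $L^\infty(Z)$.

We call a tube $Z=O\times(a,T)$ \emph{regular} for a state if $\ph(\overline Z)\subset\cR$ and, in the case $a=0$, $\ph_0$ is of class $C^4$ near $\overline O$.

\begin{lemma}\label{flat}
Let $Z$ be regular for the state belonging to $u\in L^\infty(Q)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item We have $\ph\in\cX(Z)$, and
\begin{equation}\label{inverse}
\theta=\Theta(\ph),\qquad u=U(\ph)-\beta\Delta w\qquad\text{in }Z.
\end{equation}
The norm of $\ph$ in $\cX(Z)$ and a H\"older norm of $J\ph$ in $\overline Z$ are bounded for bounded data, as long as $\ph$ maps a fixed neighborhood of $\overline Z$ in $\overline Q$ into a fixed compact subset of $\cR$ and, if $a=0$, $\ph_0$ is bounded in $C^4$ there.
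\item For fixed initial data, the control-to-phase map is continuous at $u$ from $L^\infty(Q)$ into $\cX(Z)$.
\item Let $\psi\in\cX_0(Z)$ satisfy $(\ph+\psi)(\overline Z)\subset\cR$. Put $U_\psi:=U(\ph+\psi)-U(\ph)$, extended by zero, and define $\cE_\psi$ and $\Theta_\psi$ likewise. Then $\ph+\psi$ is the phase belonging to the control $u+U_\psi+\kappa\,1*U_\psi-\kappa\cE_\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $\overline Z$ we have $L\ph=(\theta-2\theta_c)/b(\ph)-F_1'(\ph)$. By Lemma~\ref{global}, the right-hand side and its spatial gradient are H\"older continuous. Local Schauder estimates for $\ph$ and $\nabla\ph$ give the bound on $J\ph$. The identities \eqref{inverse} restate \eqref{s1} and \eqref{s2}. Together with \eqref{U} and the bound on $\Delta w$, they bound $\cL\ph$. This proves (i).

Let $u_n\to u$ in $L^\infty(Q)$. By \eqref{lip} and compactness, $\ph_n$ and $\theta_n$ converge uniformly in $\overline Q$, and $J\ph_n$ converges uniformly in $\overline Z$. By \eqref{memory}, $\Delta w_n$ converges in $L^\infty(Q)$. Then \eqref{U} and \eqref{inverse} yield $\cL\ph_n\to\cL\ph$ in $L^\infty(Z)$, which is (ii).

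For (iii), the function $\Theta_\psi$ vanishes near the parabolic boundary of $Q$, and $L_\alpha\Theta_\psi$ is bounded. Hence $\Theta_\psi\in W^{2,1}_2(Q)$. The pair $(\ph+\psi,\,w+1*\Theta_\psi)$ satisfies \eqref{s1}, \eqref{s3}, and \eqref{s4}, with $\xi$ unchanged outside $Z$. It satisfies \eqref{s2} with the source $u+U_\psi-\beta\Delta(1*\Theta_\psi)$. Integrating $U_\psi=\dt\cE_\psi-\alpha\Delta\Theta_\psi$ in time, we find that $-\beta\Delta(1*\Theta_\psi)=\kappa\,1*U_\psi-\kappa\cE_\psi$.
\end{proof}

We also need a parametrix for $\cL$. Let $\mathcal G$ be the convolution of the fundamental solutions of $L$ and $L_\alpha$. It is a nonnegative fundamental solution of $\cL$ that vanishes for $t<0$, is smooth off the origin, and satisfies $\mathcal G(rx,r^2t)=r^{-1}\mathcal G(x,t)$. As $|C_r|$ is proportional to $r^5$, the derivatives $D^\nu\mathcal G$ with $|\nu|\le3$ are locally integrable. Multiplying $\mathcal G$ by a cutoff function, we obtain kernels $E$ and $R$ with
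\begin{equation}\label{param}
E\ge0,\qquad D^\nu E\in L^1\ \ (|\nu|\le3),\qquad R\in C_c^\infty,\qquad \cL E=\boldsymbol\delta-R,
\end{equation}
where $\boldsymbol\delta$ is the Dirac mass. Their supports lie in $\{t\ge0\}$ and in any prescribed neighborhood of the origin.

A \emph{cutoff at scale $r$} is a smooth function $\zeta$ with $0\le\zeta\le1$ and $|D^\nu\zeta|\le cr^{-|\nu|}$ for $|\nu|\le4$, where $c$ is an absolute constant.

\begin{lemma}\label{interp}
Let $y\in\cX(Z)$ and $|\cL y|\le\Lambda$. If $B_\rho(x)\times(t-\rho^2,t)\subset Z$ and $|\nu|\le3$, then
\begin{equation}\label{interior}
|D^\nu y(x,t)|\le C\rho^{4-|\nu|}\Big(\Lambda+\rho^{-13/2}\|y\|_{L^2(B_\rho(x)\times(t-\rho^2,t))}\Big),
\end{equation}
with $C=C(\alpha)$. Moreover, let $\zeta$ be a cutoff at scale $r\le1$. Suppose that $B_{r/2}(x)\times(t-r^2/4,t)\subset Z$ and that the integral of $y^2$ over this set is at most $\eta r^{13}$, where $\eta\le1$. Then, at $(x,t)$,
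\begin{equation}\label{comm}
|\cL(\zeta y)-\zeta\cL y|+r^{-1}\big([y]+[\zeta y]\big)\le C(\alpha,\Lambda)\,\eta^{1/13}.
\end{equation}
\end{lemma}

\begin{proof}
For $\rho=1$, differentiate $y=E\star\cL y+R\star y$. The general case of \eqref{interior} follows by scaling. Choosing $\rho=\eta^{1/13}r/2$, we obtain $|D^\nu y(x,t)|\le C\eta^{1/13}r^{4-|\nu|}$. Since $\cL$ is homogeneous of parabolic order four, \eqref{comm} follows from Leibniz' rule.
\end{proof}

\section{Existence and first-order optimality conditions}\label{sec:foc}

\begin{proposition}\label{exist}
The functional $j$ is sequentially weakly-star continuous on $\Uad$. In particular, {\rm(CP)} has a solution.
\end{proposition}

\begin{proof}
Let $u_n\to u$ weakly-star. By Lemma~\ref{global}, along a subsequence $\ph_n$ and $\theta_n$ converge uniformly and weakly in $W^{2,1}_2(Q)$, and $\xi_n$ converges weakly in $L^2(Q)$. Since $\partial F_1$ is maximal monotone, the limit is the unique state belonging to $u$. This gives the continuity, and existence follows from the weak-star compactness of $\Uad$.
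\end{proof}

We call $\bu\in\Uad$ \emph{locally optimal} if it minimizes $j$ among the admissible controls in an $L^\infty(Q)$-neighborhood of $\bu$. Its state is denoted by $(\bph,\bw)$, and we always put
\[
y:=\bph-\ph_Q .
\]
If $Z$ is regular for this state and $\psi\in\cX_0(Z)$, we define
\begin{equation}\label{H}
\cH\psi:=U'(\bph)\psi+\kappa\,1*\big(U'(\bph)\psi\big)-\kappa\,\cE'(\bph)\psi .
\end{equation}
This function is bounded and vanishes outside $Z$. By \eqref{U}, we have the pointwise estimate
\begin{equation}\label{Uprime}
|U'(\bph)\psi-b(\bph)\cL\psi|+|\cE'(\bph)\psi|\le C[\psi].
\end{equation}

\begin{theorem}\label{foc}
Let $\bu$ be locally optimal. Then there exists $q\in H^1(0,T;L^2(\Omega))$ with $\|q\|_{L^2(Q)}\le K_1T\|y\|_{L^2(Q)}$ such that
\begin{equation}\label{sign}
\bu=u_*\ \text{ a.e. in }\{q>0\},\qquad \bu=u^*\ \text{ a.e. in }\{q<0\},
\end{equation}
and, for every regular tube $Z$,
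\begin{equation}\label{adj}
\int_Z y\,\psi=\int_Z q\,\cH\psi\qquad\text{for all }\psi\in\cX_0(Z).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{lip}, $j$ is locally Lipschitz continuous on $L^\infty(Q)$. Its generalized directional derivative
\[
j^\circ(h):=\limsup_{u\to\bu,\ s\searrow0}\frac{j(u+sh)-j(u)}s
\]
is therefore sublinear \cite[Prop.~2.1.1]{Clarke}. It is nonnegative on the convex set $\Uad-\bu$, and \eqref{lip} gives $j^\circ(h)\le K_1\|y\|_{L^2(Q)}\|1*h\|_{L^2(Q)}$. By the Hahn--Banach theorem, in its Mazur--Orlicz form, there is a linear functional $l\le j^\circ$ that is nonnegative on $\Uad-\bu$. By the Riesz theorem, $l(h)=\int_Qg\,(1*h)$ for some $g$ with $\|g\|_{L^2(Q)}\le K_1\|y\|_{L^2(Q)}$. Put $q(t):=\int_t^Tg(s)\,ds$. Then $l(h)=\int_Qqh$, and the inequality $l\ge0$ on $\Uad-\bu$ yields \eqref{sign}.

Now let $\psi\in\cX_0(Z)$. For $u$ close to $\bu$, with phase $\ph$, and for small $s>0$, Lemma~\ref{flat}(iii) provides a control $u_s$ with phase $\ph+s\psi$. By Lemma~\ref{flat}(ii) and the continuous differentiability of $U$ and $\cE$, we have $(u_s-u)/s\to\cH\psi$ in $L^\infty(Q)$ as $u\to\bu$ and $s\searrow0$. Hence
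\[
j(u+s\cH\psi)-j(u)=j(u_s)-j(u)+o(s)=s\int_Z(\ph-\ph_Q)\psi+o(s).
\]
It follows that $l(\cH\psi)\le j^\circ(\cH\psi)=\int_Zy\psi$. Replacing $\psi$ by $-\psi$ gives \eqref{adj}.
\end{proof}

Suppose that $\ph_Q\in\cX(Z)$ and $\ph_Q(\overline Z)\subset\cR$. We then define the \emph{holding control}
\begin{equation}\label{hold}
u^\flat:=U(\ph_Q)-\beta\Delta\bw\qquad\text{in }Z.
\end{equation}
By \eqref{inverse}, $\bu=u^\flat$ a.e.\ in every open subset of $Z$ in which $y=0$. If $Z$ is also regular, then \eqref{U} and \eqref{inverse} show that
\begin{equation}\label{G}
G:=\bu-u^\flat=U(\bph)-U(\ph_Q)\quad\text{satisfies}\quad|G-b(\bph)\cL y|\le C[y].
\end{equation}

\section{Exact tracking in finite time}\label{sec:exact}

We now fix a reference trajectory.
\begin{enumerate}[label={\bf(A\arabic*)},start=4]
\item The initial data $(\hph_0,\widehat w_0,\widehat v_0)$ are as in (A3), and $(\hph,\widehat w)$ is the state belonging to them and to a control $\hu\in\Uad$. There are an open set $\omega\Subset\Omega$ and a constant $\delta_0>0$ such that $\hph_0\in C^4(\overline\omega)$ and
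\[
\hph(\overline\omega\times[0,T])\subset\cR,\qquad u_*+\delta_0\le\hu\le u^*-\delta_0\quad\text{a.e. in }\omega\times(0,T).
\]
\end{enumerate}
We say that the data of (CP) are \emph{$\varepsilon$-close} to the reference if
\begin{align}
&\|\ph_0-\hph_0\|_{W^{2,\infty}(\Omega)}+\|w_0-\widehat w_0\|_{W^{2,\infty}(\Omega)}+\|v_0-\widehat v_0\|_{W^{2,\infty}(\Omega)}+\|\ph_Q-\hph\|_{L^2(Q)}\notag\\
&\qquad+\|\ph_0-\hph_0\|_{C^4(\overline\omega)}+\|\ph_Q-\hph\|_{C^4(\overline\omega\times[0,T])}<\varepsilon.\label{close}
\end{align}
The target $\ph_Q$ itself need not be attainable.

\begin{theorem}\label{exact}
Assume {\rm(A1)--(A4)}, and let $\omega'\Subset\omega$ be open. There are $\varepsilon_0,K>0$, with $K\varepsilon_0^{2/13}<T$, having the following property. If the data are $\varepsilon$-close to the reference and $\varepsilon\le\varepsilon_0$, then $\ph_Q\in\cX(\omega'\times(0,T))$, $\ph_Q(\overline\omega\times[0,T])\subset\cR$, and every optimal control satisfies
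\begin{gather}
\bph=\ph_Q\quad\text{in }\omega'\times[K\varepsilon^{2/13},T],\label{arrive}\\
|u^\flat-\hu|\le\delta_0/2\quad\text{a.e. in }\omega'\times(0,T).\label{margin}
\end{gather}
\end{theorem}

\begin{proof}
Choose $\omega'\Subset\omega''\Subset\omega$ and put $Z:=\omega''\times(0,T)$. Constants in this proof do not depend on $\varepsilon$, on the perturbed data, or on the optimal control. We write $o(1)$ for functions that tend to zero in $L^\infty(Z)$ as $\varepsilon\to0$, with the same uniformity.

\step{First step: smallness}
Since $j(\bu)\le j(\hu)$, it follows from \eqref{lip} and Theorem~\ref{foc} that
\begin{equation}\label{small}
\|y\|_{L^2(Q)}+\|q\|_{L^2(Q)}\le C\varepsilon .
\end{equation}
By the H\"older bound of Lemma~\ref{global}, $\bph$ tends to $\hph$ uniformly in $\overline Q$. For small $\varepsilon$, the tube $Z$ is thus regular for both states, and $\ph_Q$ has the stated properties. By Lemma~\ref{flat}(i), $\bph$, $\hph$, and $\ph_Q$ are bounded in $\cX(Z)$, and $[\bph-\hph]=o(1)$ by compactness. In particular, $|G|+|\cL y|\le C$, and the constants in \eqref{Uprime} and \eqref{G} are uniform.

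By \eqref{memory} and \eqref{inverse}, both states satisfy
\[
u=U(\ph)+\kappa\,1*U(\ph)-\kappa\big(\cE(\ph)-e(0)\big)-\beta\Delta w_0\quad\text{in }Z.
\]
We subtract these two identities and use $U(\ph_Q)-U(\hph)=o(1)$ to obtain
\begin{equation}\label{volterra}
\bu-\hu=G+\kappa\,1*G+o(1).
\end{equation}

\step{Second step: an energy inequality}
Let $r_0:=(A\varepsilon)^{1/13}$ and $t_1:=r_0^2$. The constant $A$ will be fixed below, and $\varepsilon_0$ is chosen afterwards. For $x\in\omega'$ and $0<r\le r_0$, put
\[
Z_r:=B_r(x)\times(t_1-r^2,T)\subset Z,\qquad I(r):=r^{-13}\int_{Z_r}(y^2+|q|).
\]
Suppose that $I(r)\le1$. Let $\zeta$ be a cutoff at scale $r$ that equals one in $Z_{r/4}$, vanishes in $Z\setminus Z_{r/2}$, is nondecreasing in $t$, and does not depend on $t$ for $t\ge t_1$. Estimate \eqref{comm} applies at every point of $Z_{r/2}$ with $\eta=I(r)$. With \eqref{H}, \eqref{Uprime}, and \eqref{G}, it gives
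\[
|\cH(\zeta y)-\zeta G-\kappa\,1*(\zeta G)|\le C\,I(r)^{1/13}\,\mathbf 1_{Z_r}.
\]
The choice of $\zeta$ also gives, at each spatial point,
\[
\big|\big(1*(\zeta G)-\zeta\,(1*G)\big)(t)\big|\le\int_0^{\min\{t,t_1\}}\big(\zeta(t)-\zeta(s)\big)|G(s)|\,ds\le Ct_1\zeta(t).
\]
For small $\varepsilon$, we therefore infer from \eqref{volterra} that
\[
|\cH(\zeta y)-\zeta(\bu-\hu)|\le\tfrac12\delta_0\,\zeta+C\,I(r)^{1/13}\,\mathbf 1_{Z_r}.
\]
By \eqref{sign} and (A4), $q(\bu-\hu)\le-\delta_0|q|$. Taking $\psi=\zeta y$ in \eqref{adj}, we arrive at
\[
\int_Z\zeta\big(y^2+\tfrac12\delta_0|q|\big)\le C\,I(r)^{1/13}\int_{Z_r}|q|.
\]
Hence $I(r/4)\le C_*I(r)^{14/13}$, with a constant $C_*\ge1$ independent of $A$.

\step{Third step: iteration}
By \eqref{small}, $I(r_0)\le C/A$. Fix $A$ so large that $I(r_0)\le C_*^{-13}$. Then $I(r)\le C_*^{-13}$ for all $r=4^{-k}r_0$. For these radii, the integral of $y^2$ over $B_r(x)\times(t_1,T)$ is at most $r^{13}$. Since $y$ is continuous, $y(x,\cdot)=0$ in $[t_1,T]$. This is \eqref{arrive} with $K=A^{2/13}$.

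It follows that $G=0$ in $\omega'\times(t_1,T)$. By \eqref{G} and \eqref{volterra},
\[
|u^\flat-\hu|\le\kappa|1*G|+o(1)\le Ct_1+o(1)\quad\text{in }\omega'\times(0,T),
\]
which gives \eqref{margin}.
\end{proof}

\section{Nonnegative solutions of the limiting inequality}\label{sec:limit}

At small scales, the optimality system is governed by the operator
\[
\cP:=\cL\cL^*=\alpha^2\Delta^4-(1+\alpha^2)\Delta^2\dt^2+\dt^4 .
\]
The next result takes the place of the parity argument for ordinary differential equations. It is essential that its constants do not depend on the set $A$.

\begin{proposition}\label{onesign}
Let $\lambda\in L^1(C_1)$ satisfy $\lambda\ge0$ and $\cP\lambda\le0$ in the sense of distributions. Suppose that $\lambda=0$ a.e.\ in $A\times(0,1)$ for a set $A\subset B_1$ of positive measure. Then $\lambda=0$ a.e.\ in $B_1\times(0,1)$, and
\begin{equation}\label{expdecay}
\int_{C_\rho}\lambda\le Ce^{-c/\rho}\int_{C_1}\lambda\qquad\text{for }0<\rho\le\tfrac12,
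\end{equation}
where $C,c>0$ depend only on $\alpha$.
\end{proposition}

\begin{proof}
\step{First step: two local estimates}
We claim that, whenever $\overline{C_{3r}(x,s)}\subset C_1$,
\begin{gather}
\operatorname*{ess\,sup}_{C_r(x,s)}\lambda\le Cr^{-5}\int_{C_{2r}(x,s)}\lambda,\label{mean}\\
\int_{s-r^2}^{s+r^2}\!\int_{B_{2r}(x)}\lambda\le C\int_{s-3r^2}^{s+3r^2}\!\int_{B_r(x)}\lambda.\label{double}
\end{gather}
By translation and scaling, it suffices to prove these for $r=1$, $(x,s)=(0,0)$, and a function defined near $\overline{C_3}$. By \eqref{param}, $\cP(E\star\check E)=\boldsymbol\delta-R_1$ with a smooth kernel $R_1$ of small support. Since $E\star\check E\ge0$ and $\cP\lambda\le0$, we get $\lambda\le R_1\star\lambda$. This implies \eqref{mean}.

For \eqref{double}, put $\phi:=(9-|x|^2-t^2)_+$. The only term of $\cP$ of ordinary order eight is $\alpha^2\Delta^4$. Hence, uniformly as $n\to\infty$,
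\[
\cP(\phi^n)=\phi^{n-8}\big(\alpha^2n^8(2|x|)^8+O(n^7)\big).
\]
Fix $n\ge9$ so large that $\cP(\phi^n)\ge\phi^{n-8}$ for $|x|\ge1$. Since $\cP$ is formally self-adjoint, $\int\lambda\,\cP(\phi^n)\le0$. Therefore
\[
\int_{\{|x|\ge1\}}\lambda\,\phi^{n-8}\le C\int_{-3}^3\int_{B_1}\lambda .
\]
As $\phi\ge4$ in $B_2\times(-1,1)$, this proves \eqref{double}.

\step{Second step: propagation in space}
Let $x_0\in B_1$ be a density point of $A$, and let $|x_0|<r_1<1$. Let $I\subset(0,1)$ be a compact interval, and denote its closed $\sigma$-neighborhood by $I_\sigma$. Choose $\sigma_0>0$ with $I_{3\sigma_0}\subset(0,1)$. For small $r$, $x\in B_{r_1}$, and $0\le\sigma\le2\sigma_0$, put
\[
M(x,\sigma):=\sup_{s\in I_\sigma}\int_{s-r^2}^{s+r^2}\!\int_{B_{2r}(x)}\lambda .
\]
For $x=x_0$, only the set $B_r(x_0)\setminus A$ contributes to the right-hand side of \eqref{double}. We estimate the integrand there by \eqref{mean}. For small $r$ and $\sigma+7r^2\le2\sigma_0$, this yields
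\[
M(x_0,\sigma)\le C\,\frac{|B_r(x_0)\setminus A|}{r^3}\,M(x_0,\sigma+7r^2)\le\tfrac12M(x_0,\sigma+7r^2).
\]
By iteration, $M(x_0,\sigma_0)\le2^{1-\sigma_0/(7r^2)}\int_{C_1}\lambda$.

Estimate \eqref{double} also gives $M(x',\sigma)\le CM(x,\sigma+3r^2)$ for $|x-x'|\le r$. Any $x\in B_{r_1}$ can be reached from $x_0$ in at most $3/r$ such steps. These enlarge $\sigma$ by at most $9r\le\sigma_0$. Consequently,
\[
M(x,0)\le C^{3/r}\,2^{1-\sigma_0/(7r^2)}\int_{C_1}\lambda\qquad\text{for all }x\in B_{r_1}.
\]
We cover $B_{r_1}\times I$ by $O(r^{-5})$ cylinders and let $r\to0$. It follows that $\lambda=0$ a.e.\ in $B_{r_1}\times I$, and hence in $B_1\times(0,1)$.

\step{Third step: decay in time}
For $0<\eta\le1$, put $\Phi(x):=\exp(-\eta\sqrt{1+|x|^2})$ and $k(x,t):=\Phi(x)(t+2)_+^5$. The derivatives of $\Phi$ of orders one to eight are bounded by $C\eta\Phi$. We can thus fix $\eta=\eta(\alpha)$ such that, for $-2<t<0$,
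\[
\cP k=120(t+2)\Phi-20(1+\alpha^2)(t+2)^3\Delta^2\Phi+\alpha^2(t+2)^5\Delta^4\Phi\ge(t+2)\Phi .
\]
Let $\chi\in C_c^\infty(C_1)$ be nonnegative and equal to one in $B_{1/2}\times(-\frac12,\frac12)$. We test $\cP\lambda\le0$ by $k_\rho(x,t):=\chi(x,t)\,k(x/\rho,t/\rho^2)$. By the second step, only the times $-2\rho^2<t<0$ contribute. For these times, $\cP k_\rho\ge0$ in $B_{1/2}$, and $|\cP k_\rho|\le C\rho^{-8}e^{-\eta/(2\rho)}$ outside $B_{1/2}$. Moreover, $\cP k_\rho\ge e^{-2}\rho^{-8}$ in $B_\rho\times(-\rho^2,0)$. The inequality $\int\lambda\,\cP k_\rho\le0$ now gives \eqref{expdecay}.
\end{proof}

\section{Chattering of optimal controls}\label{sec:chat}

Let $\bu$ be locally optimal. We define the \emph{arrival time} at $x$ by
\[
\tau(x):=\inf\big\{t\in[0,T]:\ y=0\text{ in }B_\rho(x)\times(t,T)\text{ for some }\rho>0\big\}.
\]
The function $\tau$ is upper semicontinuous, and $y$ vanishes in the open set $\{t>\tau(x)\}$.

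We say that $\bu(x,\cdot)$ \emph{chatters at} a time $t_0>0$ if there are nonempty open intervals $I_1<I_2<\dots$ in $(0,t_0)$, accumulating at $t_0$, such that a.e.\ in $I_n$ we have $\bu(x,\cdot)=u_*(x,\cdot)$ for odd $n$ and $\bu(x,\cdot)=u^*(x,\cdot)$ for even $n$.

\begin{theorem}\label{junction}
Assume {\rm(A1)--(A3)}, and let $\bu$ be locally optimal. Let $\omega\Subset\Omega$ be an open set such that $\ph_Q\in\cX(\omega\times(0,T))$ and $\ph_Q(\overline\omega\times[0,T])\subset\cR$. Suppose that, for some $\delta_1>0$, the holding control \eqref{hold} satisfies
\begin{equation}\label{margin2}
u_*+\delta_1\le u^\flat\le u^*-\delta_1\quad\text{a.e. in }\omega\times(0,T).
\end{equation}
Then $\bu(x,\cdot)$ chatters at $\tau(x)$ for almost every $x\in\omega$ with $0<\tau(x)<T$.
\end{theorem}

We prepare the proof by a localization and two lemmas.

\step{Localization}
Let $x\in\omega$ with $0<\tau(x)<T$. On the segment $\{x\}\times[\tau(x),T]$ we have $\bph=\ph_Q\in\cR$, so a thin tube around it is regular. By continuity, $[y]=0$ on the segment. Thus $[y]$ is as small as we wish in a suitable regular tube $Z=O\times(a,T)$, where $O\subset\omega$ is a ball containing $x$ and $0<a<\tau(x)$. We may take $a$ and the center and radius of $O$ to be rational. It therefore suffices to fix one such tube and to prove the assertion for almost every $x\in O$ with $a<\tau(x)<T$.

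Put $\lambda:=b(\bph)q$, with $q$ from Theorem~\ref{foc}. By \eqref{sign} and \eqref{margin2}, $qG\le-\delta_1|q|$. If $[y]$ is small enough, \eqref{G} yields constants $\Lambda,\delta>0$ such that
\begin{equation}\label{H1}
|\cL y|\le\Lambda,\qquad\lambda\,\cL y\le-\delta|\lambda|\qquad\text{a.e. in }Z.
\end{equation}
After enlarging $\Lambda$, we deduce from \eqref{H}, \eqref{Uprime}, and \eqref{adj} that
\begin{equation}\label{H2}
\Big|\int_Z(y\psi-\lambda\cL\psi)\Big|\le\Lambda\int_Z|\lambda|\Big([\psi]+1*\big([\psi]+|\cL\psi|\big)\Big)\quad\text{for all }\psi\in\cX_0(Z).
\end{equation}
Only \eqref{H1} and \eqref{H2} will be used to study the sign of $\lambda$. They are also satisfied by $(-y,-\lambda)$. In the two lemmas below, constants depend only on $\alpha,\Lambda,\delta$.

By \eqref{H1}, $\lambda=0$ a.e.\ in $Z\cap\{t>\tau(x)\}$. We extend $y$ and $\lambda$ by zero to $t>T$. Suppose that $\rho\le1$, that $\psi\in\cX(Z)$ has compact support in $C_\rho(x,s)\subset Z$, and that $\lambda=0$ a.e.\ in $B_\rho(x)\times(s+h,\infty)$ for some $h\ge0$. Then
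\begin{equation}\label{local}
\Big|\int_Z(y\psi-\lambda\cL\psi)\Big|\le C(\rho+h)\Big(\|\cL\psi\|_\infty+\rho^{-1}\|[\psi]\|_\infty\Big)\sup_{s'\ge s}\int_{C_\rho(x,s')}|\lambda| .
\end{equation}
Indeed, the convolution in \eqref{H2} is at most $2\rho^2\big\|[\psi]+|\cL\psi|\big\|_\infty$. It matters only in $B_\rho(x)\times(s-\rho^2,s+h)$, and this set is covered by at most $2+h/\rho^2$ cylinders $C_\rho(x,s')$ with $s'\ge s$.

Now let $x_0\in O$ be a point with $a<t_0:=\tau(x_0)<T$. For small $r$, define
\begin{gather*}
m(r):=\sup_{s\ge t_0}\Big(r^{-13/2}\|y\|_{L^2(C_r(x_0,s))}+r^{-13}\|\lambda\|_{L^1(C_r(x_0,s))}\Big),\\
h(r):=\sup_{B_r(x_0)}\tau-t_0+r^2 .
\end{gather*}
The normalization corresponds to the sizes $y\sim r^4$ and $\lambda\sim r^8$. By upper semicontinuity, $h(r)\to0$ as $r\to0$. Consider, for small $r$, a cylinder $C_\rho(x,s)\subset B_r(x_0)\times(t_0-r^2,\infty)$. Either $y$ and $\lambda$ vanish in it, or it lies in $Z$ and \eqref{local} applies with $h=h(r)$.

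\begin{lemma}\label{nondeg}
There is $m_0>0$, independent of $x_0$, such that $m(r)\ge m_0$ for all sufficiently small $r$.
\end{lemma}

\begin{proof}
Suppose that $m(r)<m_0\le2^{-14}$. For $x\in B_{r/2}(x_0)$ and $\rho\le r/2$, put
\[
I(\rho):=\rho^{-13}\sup_{s\ge t_0-r^2/2}\int_{C_\rho(x,s)}(y^2+|\lambda|).
\]
Each cylinder occurring here lies in $C_r(x_0,\max\{s,t_0\})$. Hence $I(r/2)\le2^{14}m_0$.

Assume that $I(\rho)\le1$. Let $\zeta$ be a cutoff at scale $\rho$ that is supported in $C_{\rho/2}(x,s)$ and equals one in $C_{\rho/4}(x,s)$. With $\psi=\zeta y$, \eqref{H1} gives
\[
\int\zeta(y^2+\delta|\lambda|)\le\int(y\psi-\lambda\cL\psi)+\int\lambda\big(\cL(\zeta y)-\zeta\cL y\big).
\]
We estimate the right-hand side by \eqref{comm} and \eqref{local} and take the supremum over $s$. The result is
\[
I(\rho/4)\le C\big(r+h(r)+I(\rho)^{1/13}\big)\,I(\rho).
\]
Fix $m_0$ such that $C(2^{14}m_0)^{1/13}\le\frac12$, and let $r$ be so small that $C(r+h(r))\le\frac12$. Then $I(4^{-k}r/2)\le I(r/2)$ for all $k$. As $y$ is continuous, $y(x,s)=0$ for all $x\in B_{r/2}(x_0)$ and $s\ge t_0-r^2/2$. This contradicts $\tau(x_0)=t_0$.
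\end{proof}

\begin{lemma}\label{decay}
There is $\mu\in(0,\frac14)$, independent of $x_0$, with the following property. Let $t_1\in(a,t_0)$, and let $S\subset O$ be a measurable set with density one at $x_0$ such that $\lambda\ge0$ a.e.\ in $S\times(t_1,T)$. If $r_k\to0$ and
\begin{equation}\label{thick}
\liminf_{k\to\infty}r_k^{-3}\,\big|\{\tau\le t_0\}\cap B_{r_k}(x_0)\big|>0,
\end{equation}
then $m(\mu r_k)\le\mu^{14}m(r_k)$ for all large $k$.
\end{lemma}

\begin{proof}
We show that, for every $\mu\in(0,\frac14)$,
\begin{equation}\label{ratio}
\limsup_{k\to\infty}\frac{m(\mu r_k)}{m(r_k)}\le C\mu^{-13}e^{-c/\mu}.
\end{equation}
The lemma follows by fixing $\mu$ so small that the right-hand side is less than $\mu^{14}$. We may assume that the upper limit is a limit, and then pass to subsequences freely.

\step{First step: rescaling}
Put $m_k:=m(r_k)\ge m_0$. Choose $s_k\ge t_0$ at which at least half of the supremum defining $m(\mu r_k)$ is attained. Since $m(\mu r_k)>0$, the cylinder $C_{r_k}(x_0,s_k)$ lies in $Z$. In $C_1$, define
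\[
y_k(x,t):=\frac{y(x_0+r_kx,\,s_k+r_k^2t)}{r_k^4m_k},\qquad\lambda_k(x,t):=\frac{\lambda(x_0+r_kx,\,s_k+r_k^2t)}{r_k^8m_k}.
\]
Then
\[
\|y_k\|_{L^2(C_1)}+\|\lambda_k\|_{L^1(C_1)}\le1,\qquad|\cL y_k|\le\Lambda/m_0,\qquad\lambda_k\cL y_k\le0 .
\]
For test functions $\psi$ of class $\cX$ with compact support in $C_1$, \eqref{local} becomes
\begin{equation}\label{scaled}
\Big|\int_{C_1}(y_k\psi-\lambda_k\cL\psi)\Big|\le C\big(r_k+h(r_k)\big)\big(\|\cL\psi\|_\infty+\|[\psi]\|_\infty\big).
\end{equation}

\step{Second step: compactness}
By \eqref{interior}, $[y_k]$ is locally bounded in $C_1$, uniformly in $k$. We may thus assume that $y_k\to y_\infty$ locally uniformly and that $\cL y_k\to\cL y_\infty$ weakly-star in $L^\infty(C_1)$.

Let $D\Subset C_1$, and take the kernels in \eqref{param} with sufficiently small supports. For $g\in L^\infty(D)$, extended by zero, we insert $\psi=E\star g$ in \eqref{scaled}. Here $\cL\psi=g-R\star g$ and $[\psi]\le C_D\|g\|_\infty$. Taking the supremum over $\|g\|_\infty\le1$, we obtain
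\[
\|\lambda_k-\check R\star\lambda_k-\check E\star y_k\|_{L^1(D)}\to0 .
\]
Both convolutions form relatively compact sequences in $L^1(D)$. Along a subsequence, therefore, $\lambda_k\to\lambda_\infty$ strongly in $L^1_{\rm loc}(C_1)$. In the limit,
\[
\|\lambda_\infty\|_{L^1(C_1)}\le1,\qquad\cL^*\lambda_\infty=y_\infty,\qquad\cP\lambda_\infty=\cL y_\infty\in L^\infty(C_1),\qquad\lambda_\infty\cP\lambda_\infty\le0 .
\]

\step{Third step: the limit}
Since $S$ has density one at $x_0$, the measure of $\{\lambda_k<0\}$ tends to zero. Hence $\lambda_\infty\ge0$, and $\cP\lambda_\infty\le0$ a.e.\ in $\{\lambda_\infty>0\}$.

We claim that $\cP\lambda_\infty=0$ a.e.\ in $\{\lambda_\infty=0\}$. By interior parabolic regularity, the functions $Ly_\infty$, $y_\infty$, $L^*\lambda_\infty$, and $\lambda_\infty$ belong, in this order, to $W^{2,1}_{2,\rm loc}(C_1)$. For a function $f$ in this space, $\dt f$ and $\Delta f$ vanish a.e.\ in $\{f=0\}$. Applying this fact to the four functions in reverse order proves the claim. Thus $\cP\lambda_\infty\le0$ in all of $C_1$.

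Next, put $A_k:=\{x\in B_1:\ \tau(x_0+r_kx)\le t_0\}$. Since $s_k\ge t_0$, we have $\lambda_k=0$ a.e.\ in $A_k\times(0,1)$. By \eqref{thick}, a subsequence of $\mathbf 1_{A_k}$ converges weakly-star to a nonzero function $\chi\ge0$. The strong convergence of $\lambda_k$ gives $\lambda_\infty=0$ a.e.\ in $\{\chi>0\}\times(0,1)$. Proposition~\ref{onesign} now applies and shows that
\[
\lim_{k\to\infty}\int_{C_{2\mu}}|\lambda_k|\le Ce^{-c/\mu}.
\]
Finally, let $\zeta$ be a cutoff at scale $\mu$ that is supported in $C_{2\mu}$ and equals one in $C_\mu$. By \eqref{interior}, $[y_k]\le C$ in $C_{1/2}$, so that $|\cL(\zeta y_k)|\le C\mu^{-4}$. With $\psi=\zeta y_k$, \eqref{scaled} yields
\[
\limsup_{k\to\infty}\int_{C_\mu}y_k^2\le C\mu^{-4}e^{-c/\mu}.
\]
By the choice of $s_k$,
\[
m(\mu r_k)/m_k\le2\mu^{-13/2}\|y_k\|_{L^2(C_\mu)}+2\mu^{-13}\|\lambda_k\|_{L^1(C_\mu)} .
\]
This proves \eqref{ratio}, with a smaller $c$.
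\end{proof}

\begin{proof}[Proof of Theorem~\ref{junction}]
For $t_1\in(a,T)$, consider the measurable set
\[
S:=\big\{x\in O:\ t_1<\tau(x)<T,\ \ \lambda(x,\cdot)\ge0\text{ a.e. in }(t_1,T)\big\}.
\]
We claim that $|S|=0$. Suppose the contrary.

Let $\mu$ be as in Lemma~\ref{decay}. For each $k\ge1$, partition $\R^3$ into cubes of side $\mu^k/2$, and let $D_k(x)$ be the cube containing $x$. Then $D_k(x)\subset B_{\mu^k}(x)$. Call $k$ \emph{good} for $x\in S$ if
\[
\big|\{x'\in S\cap D_k(x):\ \tau(x')\le\tau(x)\}\big|\ge\tfrac14\,|S\cap D_k(x)|,
\]
and \emph{bad} otherwise. In a cube $D$ of the $k$-th partition, the points for which $k$ is bad form an increasing union of sublevel sets of $\tau|_{S\cap D}$, each of measure less than $\frac14|S\cap D|$. Hence $k$ is bad on a subset of $S$ of measure at most $\frac14|S|$.

Let $f_n(x)$ be the fraction of the indices $k\le n$ that are bad for $x$. By Fatou's lemma, $\int_S\liminf_nf_n\le\frac14|S|$. So there is a density point $x_0\in S$ of $S$ with $f_n(x_0)<\frac12$ for infinitely many $n$.

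At this point, the radii $\mu^k$ with good $k$ satisfy \eqref{thick}. By Lemma~\ref{decay}, $m(\mu^{k+1})\le\mu^{14}m(\mu^k)$ for all large good $k$. For all large $k$, good or bad, the definition of $m$ gives $m(\mu^{k+1})\le\mu^{-13}m(\mu^k)$. Consequently, for infinitely many $n$ and with a constant independent of $n$,
\[
m(\mu^{n+1})\le C\mu^{14n/2-13n/2}=C\mu^{n/2}.
\]
This contradicts Lemma~\ref{nondeg}, and the claim is proved.

We apply the claim to all rational $t_1$ and to both $(y,\lambda)$ and $(-y,-\lambda)$. Recall that $\lambda=0$ for $t>\tau(x)$. It follows that, for almost every $x\in O$ with $a<\tau(x)<T$, the function $\lambda(x,\cdot)$ takes both signs in every left neighborhood of $\tau(x)$. The same is true of $q(x,\cdot)$, since $b(\bph)$ has a fixed sign in $Z$. For almost every $x$, the function $q(x,\cdot)$ is continuous, and \eqref{sign} holds a.e.\ on the line through $x$. This provides the intervals $I_n$.
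\end{proof}

We can now state the main result. For $u\in L^\infty(Q)$, let
\[
\operatorname{Var}(u):=\sup\Big\{\int_Qu\,\dt\psi:\ \psi\in C_c^\infty(\omega'\times(0,T)),\ |\psi|\le1\Big\}.
\]
This is the integral over $x\in\omega'$ of the essential variation of $u(x,\cdot)$ in $(0,T)$.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}, let $\omega'\Subset\omega$ be open, and let $\varepsilon_0$ and $K$ be as in Theorem~\ref{exact}. Suppose that the data are $\varepsilon$-close to the reference, with $\varepsilon\le\varepsilon_0$, and put
\[
\omega_0:=\{x\in\omega':\ \ph_0(x)\ne\ph_Q(x,0)\}.
\]
Then {\rm(CP)} has a solution, and every solution $\bu$ has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item In $\omega'\times(K\varepsilon^{2/13},T)$ we have $\bph=\ph_Q$ and, almost everywhere, $u_*+\delta_0/2\le\bu\le u^*-\delta_0/2$.
\item For every $x\in\omega_0$ we have $0<\tau(x)\le K\varepsilon^{2/13}$. For almost every $x\in\omega_0$, the control $\bu(x,\cdot)$ chatters at $\tau(x)$.
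\item If $\omega_0\ne\emptyset$ and $u_*,u^*$ are continuous, then $\operatorname{Var}(\bu)=\infty$. Moreover, $\operatorname{Var}(u_n)\to\infty$ for every minimizing sequence $(u_n)$ of {\rm(CP)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Existence is Proposition~\ref{exist}. Assertion (i) follows from Theorem~\ref{exact}, because $\bu=u^\flat$ in the set considered. If $\tau(x)=0$, then $y(x,0)=0$ by continuity. Hence $\tau>0$ in $\omega_0$, and the upper bound for $\tau$ follows from (i). By \eqref{margin} and (A4), Theorem~\ref{junction} applies in $\omega'$ with $\delta_1=\delta_0/2$. This gives (ii).

In the situation of (iii), $\omega_0$ is open and nonempty, and $u^*-u_*\ge2\delta_0$ in $\omega\times(0,T)$. By (ii) and the continuity of the bounds, $\bu(x,\cdot)$ has infinite essential variation for almost every $x\in\omega_0$. Thus $\operatorname{Var}(\bu)=\infty$. Suppose that $\operatorname{Var}(u_n)$ were bounded along a subsequence of a minimizing sequence. A weak-star limit point of this subsequence is optimal by Proposition~\ref{exist}, and it has finite variation by lower semicontinuity. This is impossible.
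\end{proof}

\begin{remark}
(i) The data with $\omega_0\ne\emptyset$ form an open and dense subset of the admissible data satisfying \eqref{close}. Also, the minimizers of $j+\ell\|\cdot\|^2_{L^2(Q)}$ over $\Uad$ form a minimizing family for (CP) as $\ell\searrow0$. In the situation of Theorem~\ref{main}(iii), their variation therefore diverges.

(ii) A stationary planar interface satisfies (A4) for every $T$. Let $F_1=I_{[-1,1]}$ and $F_2(r)=k(1-r^2)$. Take $0<\theta_0<2\theta_c$ and define $d>0$ by $d^{-2}=2k(2\theta_c-\theta_0)/\theta_c^2$. Suppose that $\Gamma$ is parallel to the $x_1$-axis in the slab $|x_1|\le\pi d/2$. Let $\hph=\sin(x_1/d)$ in this slab and $\hph=\pm1$ on its two sides, and let $\widehat w=\theta_0t$. This is the state belonging to $\hu=0$. For constant bounds $u_*<0<u^*$, (A4) holds for every open set $\omega\Subset\Omega\cap\{0<|x_1|<\pi d/2\}$.

(iii) If $\ph_Q=\hph$, the optimal and reference temperatures agree in $\omega'$ after the arrival time. The difference $\bu-\hu=-\beta\Delta(\bw-\widehat w)$ is then independent of time. Any offset stored by the thermal memory during the approach persists up to $T$.

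(iv) We make no assertion at points where the reference phase reaches $\pm1$ or a zero of $F_2'$ at some time. Nor do we claim that $\bu$ takes only its extreme values before the arrival time, or that the exponent $2/13$ is optimal.
\end{remark}

\end{document}
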